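# Arbitrarily Slow Convergence of Polynomial Vector Fields and of Analytic Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly the solutions of an asymptotically stable analytic system can converge.

We first consider a single vector field. For any function $\rho$ tending to zero, we construct a globally asymptotically stable polynomial vector field on $\mathbb R^4$, of degree independent of $\rho$, such that every solution outside one plane satisfies $|z(t)|/\rho(t)\to+\infty$.

We then show that the same behaviour occurs, for a periodic input, in an analytic switched system that is globally uniformly asymptotically stable and whose two vector fields have Hurwitz linearizations.

## 1 Introduction

Asymptotic stability gives no convergence rate for smooth systems, since a smooth vector field can be as flat as one likes at its equilibrium. Analytic systems look more rigid. Their solutions decay at least like a negative power of $t$ in dimension one, in the homogeneous case, and whenever an analytic strict Lyapunov function exists (by the Łojasiewicz inequality).

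Jouan and Naciri [7, Theorem 5.1] prove exponential convergence for switched systems, on bounded sets and for each fixed dwell-time, under four assumptions:

- (i) the vector fields are analytic and globally asymptotically stable;
- (ii) they have a common analytic weak Lyapunov function;
- (iii) their linearizations are Hurwitz;
- (iv) the Lyapunov function is proper and has a positive definite Hessian at the origin.

To justify (iii) they remark, without an example, that a vector field with a centre manifold could converge arbitrarily slowly. We take this remark literally, with no Lyapunov function prescribed, and ask two questions.

1. Can the solutions of a single analytic, or even polynomial, globally asymptotically stable vector field converge more slowly than any prescribed function?
2. Suppose that (i) and (iii) hold and that the switched system is uniformly asymptotically stable for all inputs. Does fixing a dwell-time then guarantee any rate at all?

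The answer is yes to the first question and no to the second.

Two lines of earlier work are close. The first begins with Vijayaraghavan's counterexample [14] to a conjecture of Borel, which was refined by Bank [3]. It leads to the polynomial system of Bournez and Pouly [6], whose solutions approximate any continuous function. These results concern specially chosen solutions and involve no stability: in [6], solutions that blow up start arbitrarily close to the chosen one.

The second line concerns certificates of stability. Stable polynomial vector fields need not have an analytic Lyapunov function [1, 2, 10], and their stability is undecidable [9, 12]. The closest result we know of is [15, Theorem 11.1]. It gives globally asymptotically stable polynomial fields on $\mathbb R^5$ with no weak Lyapunov function definable in an exponentially bounded o-minimal structure. Statements of this kind do not make any given solution slow, and the homogeneous examples of [10, 12] converge at an algebraic rate. Our lower bound holds for almost every solution, at all large times, in dimension four. To our knowledge no such example was known in any dimension.

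Section 2 recalls the definitions. Section 3 introduces a family of polynomial vector fields with three parameters. Each describes a rotor that drives a damped oscillator and may be captured at a resonance, as in the Sommerfeld effect [13]. A planar motion coupled to a linear oscillator was also used in [4] to produce many limit cycles. In Section 4 we tune infinitely many resonances just below capture, which answers the first question. Two of the parameters take turns in this tuning, a device that goes back to Khintchine's singular vectors [8]. Section 5 answers the second question.

## 2 Basic definitions

### 2.1 Systems and inputs

Let $f_1,\dots,f_p$ be analytic vector fields on $\mathbb R^d$ that vanish at the origin. An *input* is a piecewise constant, right-continuous function $u:[0,+\infty)\to\{1,\dots,p\}$. It has *dwell-time* $\delta$ if its discontinuities are at least $\delta$ apart. We write $\Phi_u^t(z)$ for the solution of $\dot z=f_{u(t)}(z)$ starting at $z$, and $\Phi^t(z)$ when $p=1$.

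The *convexified system* is $\dot z=\sum_i\alpha_i(t)f_i(z)$, where the $\alpha_i\ge0$ are measurable and have sum $1$. A solution is *complete* if it is defined on all of $\mathbb R$. Euclidean norms are denoted by $|\cdot|$, and the distance from $a\in\mathbb R$ to $\mathbb Z$ by $\|a\|_{\mathbb Z}$.

### 2.2 Stability

The system is *globally uniformly asymptotically stable* (GUAS) if there is a class $\mathcal{KL}$ function $\beta$ such that $|\Phi_u^t(z)|\le\beta(|z|,t)$ for all $u$, $z$ and $t\geq0$. Equivalently, it is uniformly stable, uniformly bounded and uniformly attractive on balls. For $p=1$ we say GAS. We shall use the following standard criterion twice.

**Lemma 2.1.** *Assume that the solutions starting in any given ball remain in a bounded set independent of the input. If $0$ is the only bounded complete solution of the convexified system, then the system is GUAS.*

*Proof.* If uniform attractivity fails, there are $a>0$, solutions $z_j$ with $z_j(0)$ bounded, and times $t_j\to+\infty$ such that $|z_j(t_j)|\ge a$. If uniform stability fails, the same holds with $z_j(0)\to0$, since Gronwall's inequality then forces $t_j\to+\infty$. In both cases a subsequence of $z_j(t_j+\cdot)$ converges locally uniformly to a nonzero bounded complete solution of the convexified system. ∎

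## 3 A family of polynomial vector fields

### 3.1 The vector fields

We identify $\mathbb R^4$ with $\mathbb C^2$ and write $z=(x,y)$. Let $N\ge10^4$ be an integer, to be fixed in Section 3.2. On $\{x\ne0\}$ we use the local coordinates
$$s=N+|x|^{-2},\qquad e^{i\varphi}=x^2/|x|^2,\qquad w=y/x,$$
and the abbreviations
$$\nu=s^{-6},\qquad\varepsilon=s^{-20},\qquad\eta=s^{-200}.$$
Thus $x\to0$ means $s\to+\infty$.

The parameter is $\lambda=(\omega,\mu_0,\mu_1)\in\mathbb R^3$. Writing $[n]\in\{0,1\}$ for the parity of $n$, we set
$$b_n(s,\lambda)=\cos^2\pi(n\sqrt2-\omega)+s^{-3}\sin(n\mu_{[n]}),\qquad G=\nu\sum_{n\ge0}b_n(1-\nu)^ne^{in\varphi}.$$
Note that $|G|\le2$. Let $g_\lambda$ be the vector field on $\{x\neq0\}$ given by
$$\dot\varphi=1,\qquad\dot s=\eta(\nu^2-|w|^2),\qquad\dot w=(is-\varepsilon)w+\varepsilon G.$$
In the original coordinates, $\dot x=\frac12x(i-|x|^2\dot s)$ and $\dot y=\dot xw+x\dot w$.

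The sequence $b_n$ is a linear combination of the sequences $a_j^n$, where $a_1,\dots,a_{11}$ are the numbers $1$, $e^{\pm2\pi i\sqrt2}$, $\pm e^{\pm i\mu_0}$, $\pm e^{\pm i\mu_1}$. Summing the geometric series shows that $g_\lambda$ is rational. To clear its denominators, put
$$\Delta=\Delta_0\,|x|^{2K}(1+N|x|^2)^K\prod_{j=1}^{11}\bigl|1-a_j(1-\nu)e^{i\varphi}\bigr|^2.$$
For a large enough integer $K$, both $\Delta$ and $\Delta g_\lambda$ are polynomial and vanish on $\{x=0\}$. Their coefficients are trigonometric polynomials in $\lambda$, and their degrees are at most some integer $K'$ independent of $\lambda$. We choose the constant $\Delta_0>0$ so that $\Delta\le\max(1,|x|)^{K'}$ for all $\lambda$.

The vector fields we study are
$$f_\lambda(z)=\Delta\,g_\lambda(z)-|z|^{2M}z,\qquad M=K'+2K+600.$$
They are polynomial of degree $2M+1$, and
$$\langle z,f_\lambda(z)\rangle<0\quad\text{for large }|z|.\tag{1}$$
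The plane $\{x=0\}$ is invariant, and on it $\dot y=-|y|^{2M}y$.

Off this plane $\dot\varphi=\Delta>0$, so $\varphi$ can be used as time. A prime denotes the right derivative with respect to $\varphi$. The system becomes
$$s'=\eta(\nu^2-|w|^2)+\chi,\qquad w'=(is-\varepsilon)w+\varepsilon G,\tag{2}$$
where
$$\chi=2|x|^{2M-2}(1+|w|^2)^M/\Delta>0.$$

We need two facts about $\chi$. First, if $|y|\ge1$ then $\chi\ge2|w|^2|z|^{2M-2}/\Delta\ge|w|^2$, while if $|y|\le1$ then $|w|^2\le s$. Hence everywhere
$$s'\ge-s^{-199}.\tag{3}$$
Second, $1/\Delta=O(s^{K+132})$, because each factor of the product is at least $\nu^2$. Hence, for bounded $w$ and $s\to+\infty$,
$$\chi\text{ and its first derivatives in }(s,w,\lambda)\text{ are }O(s^{-300}).\tag{4}$$

### 3.2 Resonances

When $s$ is frozen, the second equation of (2) has the periodic solution
$$W(s,\varphi,\lambda)=\nu\sum_{m\ge0}b_m(1-\nu)^m\ell_m\,e^{im\varphi},\qquad\ell_m=\frac{\varepsilon}{\varepsilon+i(m-s)}.$$
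It satisfies $|W|\le2$ and has a narrow peak at each integer value of $s$. The constants in this subsection are absolute.

**Lemma 3.1.** *Let $n\ge N$ be an integer and $|s-n|\le\frac12$. Then*
$$W=\nu e^{in\varphi}\bigl((1-\nu)^n\ell_nb_n+R\bigr),\qquad R=O(s^{-14}),\qquad\partial_\lambda R=O(s^{-8}).$$
*Moreover $\partial_\lambda W=O(1)$, $\partial_sW=O(s^{20})$, and both $\partial_s^2W$ and $\partial_s\partial_\lambda W$ are $O(s^{40})$.*

*Proof.* For $m\ne n$ we have $|\ell_m|\le2\varepsilon$. Since $|b_m|\le2$ and $\partial_\lambda b_m=O(1+ms^{-3})$, we get $R=O(\varepsilon/\nu)$, $\partial_\lambda R=O(\varepsilon/\nu^2)$ and $\partial_\lambda W=O(1)$.

Write $\ell_m=1/(1+i\vartheta)$ with $\vartheta=(m-s)s^{20}$. The first two $s$-derivatives of $\vartheta$ are $O(s^{20}+|\vartheta|)$, so $\partial_s^j\ell_m=O(s^{20j})$ for $j\le2$, uniformly in $m$. Also
$$\partial_s^j\bigl(\nu(1-\nu)^m\bigr)=O\bigl(\nu(1-\nu)^m(1+m\nu)^j\bigr).$$
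The sum of the right-hand side over $m$ is $O(1)$, and it is $O(s^6)$ if a factor $1+m$ is inserted. Termwise differentiation gives the remaining estimates. ∎

Put $\zeta=w-W$. By (2),
$$\zeta'=(is-\varepsilon)\zeta-s'\,\partial_sW.\tag{5}$$
For $n\geq N$ define the *box* and the *strength* of the $n$-th resonance by
$$\mathcal B_n=\{|s-n|\le\tfrac12,\ |\zeta|\le n^{-100}\},\qquad c_n(\lambda)=b_n(n,\lambda).$$
We call $s=n-\frac12$ the *entrance* of the box and $s=n+\frac12$ its *exit*.

In $\mathcal B_n$ we have $(1-\nu)^n=1+O(n^{-5})$ and $b_n=c_n+O(n^{-4})$, so that
$$|w|/\nu=|\ell_n|\,|c_n|+O(n^{-4}).\tag{6}$$
Note that $-n^{-3}\le c_n\le1+n^{-3}$. For large $N$ we also have $|\ell_n|\le\frac34$ when $|s-n|\ge n^{-20}$, and $|\ell_n|\ge\frac12$ when $|s-n|\le n^{-20}$. Consequently, at a point of $\mathcal B_n$,
$$|s-n|\ge n^{-20}\ \text{ or }\ |c_n|\le1-\tfrac14n^{-3}\quad\Longrightarrow\quad|w|<\nu\ \text{ and }\ s'>0.\tag{7}$$

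Let $\mathcal E$ be the set of points that lie in some box and satisfy $|w|\ge\nu$.

**Lemma 3.2.** *If $N$ is large enough, the function $\sigma=s^{22}-|\zeta|$ satisfies $\sigma'>0$ at every point of $\{x\ne0\}\setminus\mathcal E$. On $\mathcal E\cap\mathcal B_n$ it satisfies $(n-\frac14)^{22}<\sigma<(n+\frac14)^{22}$.*

*Proof.* For large $N$ we have $|\partial_sW|\le s^{21}$, so (5) gives
$$\sigma'\ge22s^{21}s'-s^{21}|s'|+\varepsilon|\zeta|.$$
This is positive if $s'>0$. If $s'\le0$, then $|w|\ge\nu$, so a point outside $\mathcal E$ lies in no box. Then $|\zeta|>n^{-100}$, where $n$ is an integer nearest to $s$, and (3) gives
$$\sigma'\ge-23s^{-178}+s^{-20}n^{-100}>0.$$
The last assertion follows from (7). ∎

We now fix $N$, and with it the family $f_\lambda$.

### 3.3 Passage through a resonance

In this subsection $n\ge N_1$, where $N_1>N$ is large enough. The constants do not depend on $n$ or $\lambda$.

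We use the coordinates $(s,\varphi,\zeta)$, in which $\mathcal B_n$ is a compact set independent of $\lambda$. Write $s'=S(s,\varphi,\zeta,\lambda)$, and let $\partial$ stand for any first derivative in $(s,\zeta,\lambda)$. By (4) and Lemma 3.1, in $\mathcal B_n$ we have
$$S=O(n^{-200}),\qquad\partial S=O(n^{-180}),\qquad\partial(S\,\partial_sW)=O(n^{-160}).\tag{8}$$
By (5), $|\zeta|'<0$ where $|\zeta|=n^{-100}$. Together with (7), this shows that a solution can leave the box only through its exit.

Let $\tau_n(\lambda)\in(0,+\infty]$ be the infimum of the $\varphi$-durations of the solution arcs in $\mathcal B_n$ that join the entrance to the exit. Let $\mathcal T_n$ be the set of parameters for which $\mathcal B_n$ contains a complete solution. Compactness gives three facts:

- the function $\tau_n$ is lower semicontinuous;
- the set $\mathcal T_n$ is closed;
- if a solution stays in $\mathcal B_n$ for all large $\varphi$, then $\lambda\in\mathcal T_n$ (take a limit of its translates by multiples of $2\pi$).

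The next lemma says that one trapped solution blocks all incoming ones, and that the blockage persists when the resonance is strengthened.

**Lemma 3.3.** *Let $\lambda_*\in\mathcal T_n$ and assume $c_n(\lambda)-c_n(\lambda_*)\ge n^{-4}|\lambda-\lambda_*|$. Then $\tau_n(\lambda)=+\infty$ and $\lambda\in\mathcal T_n$. In particular $\mathcal T_n=\{\tau_n=+\infty\}$.*

*Proof.* Let $(s_*,\zeta_*)$ be a complete solution in $\mathcal B_n$ for $\lambda_*$. By (7), $c_n(\lambda_*)>1-\frac14n^{-3}$ and $|s_*-n|\le n^{-20}$ at all times.

Let $(s,\zeta)$ be a solution for $\lambda$ that starts at the entrance. We compare the two solutions at equal values of $\varphi$. Put
$$d=|\lambda-\lambda_*|,\qquad p=|\zeta-\zeta_*|,\qquad r=|s-s_*|+d.$$
As long as $(s,\zeta)$ is in the box, (5) and (8) give
$$p'\le-\tfrac12n^{-20}p+2n^{-100}r,\qquad|r'|\le n^{-170}(p+r).$$
Hence
$$(p-n^{-50}r)'\le-\tfrac14n^{-20}(p-n^{-50}r).$$
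Initially $p\le2n^{-100}$ and $r\ge\frac14$, so $p\le n^{-50}r$ throughout.

Suppose that $s$ reaches $s_*$, and consider the first such instant. At that instant $s'\ge s_*'$ and $p\le n^{-50}d$. If $d=0$, the two solutions meet, which contradicts uniqueness.

Assume $d>0$. Let $A=\nu e^{in\varphi}(1-\nu)^n\ell_n$. This number is the same for both solutions, and $|A|\ge\frac14n^{-6}$. Write $b=b_n(s,\lambda)$ and $b_*=b_n(s,\lambda_*)$. Lemma 3.1 gives
$$w_*/A=b_*+O(n^{-14}),\qquad(w-w_*)/A=b-b_*+O(n^{-8}d).$$
Here $b_*\ge\frac12$. Since $|s-n|\le n^{-20}$, we also have
$$b-b_*=c_n(\lambda)-c_n(\lambda_*)+O(n^{-23}d)\ge\tfrac12n^{-4}d.$$
Therefore, for some constant $c>0$,
$$|w|^2-|w_*|^2\ge2\operatorname{Re}\bigl(\overline{w_*}\,(w-w_*)\bigr)\ge c\,n^{-16}d.$$
By (2) and (4),
$$s'-s_*'\le-\tfrac c2\,n^{-216}d+O(n^{-300}d)<0,$$
a contradiction.

Thus $s<s_*$ forever and the solution never leaves the box. This proves the first assertion. The case $\lambda=\lambda_*$ gives $\mathcal T_n\subset\{\tau_n=+\infty\}$, and the reverse inclusion follows from the third fact above. ∎

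**Lemma 3.4.** *Let $j=[n]$. Let $I$ be a closed interval on which $\sin(n\mu)$ increases from $-\frac12$ to $\frac12$, and let $J=\{\omega:\|n\sqrt2-\omega\|_{\mathbb Z}<n^{-2}\}$. There is a continuous function $\psi$ from $J\times\mathbb R$ to the interior of $I$, which is $\frac12$-Lipschitz in its second variable, such that for $\omega\in J$ and $\mu_j\in I$,*
$$\lambda\in\mathcal T_n\iff\mu_j\ge\psi(\omega,\mu_{1-j}).$$

We call the graph of such a function a *threshold* of the $n$-th resonance.

*Proof.* For $\omega\in J$ we have $c_n=1+n^{-3}\sin(n\mu_j)+O(n^{-4})$. If $\mu_j$ is near the left end of $I$, then $\lambda\notin\mathcal T_n$ by (7).

If $\mu_j$ is near the right end, then $c_n\ge1+\frac14n^{-3}$. On the section $s=n$ of the box, (4) and (6) then give
$$s'\le-\tfrac14n^{-215}+O(n^{-300})<0.$$
Incoming solutions are trapped, so $\lambda\in\mathcal T_n$.

Now take two parameters $\lambda,\lambda^*$ in the region considered, with $\mu_j\ge\mu_j^*$. Then
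$$c_n(\lambda)-c_n(\lambda^*)\ge\tfrac12n^{-2}(\mu_j-\mu_j^*)-\pi|\omega-\omega^*|.$$
The inequality required in Lemma 3.3 therefore holds whenever
$$\mu_j-\mu_j^*\ge\tfrac12|\mu_{1-j}-\mu_{1-j}^*|+20n^2|\omega-\omega^*|.\tag{9}$$
So (9) and $\lambda^*\in\mathcal T_n$ imply $\lambda\in\mathcal T_n$.

Define $\psi(\omega,\mu_{1-j})$ as the least $\mu_j\in I$ for which $\lambda$ belongs to the closed set $\mathcal T_n$. The implication just proved gives the stated equivalence. It also bounds the increments of $\psi$ by the right-hand side of (9). ∎

## 4 Vector fields with arbitrarily slow convergence

We can now answer the first question.

**Theorem 4.1.** *Let $\rho:[0,+\infty)\to(0,+\infty)$ be any function that tends to $0$ at infinity. There is $\lambda\in\mathbb R^3$ such that the polynomial vector field $f_\lambda$ is GAS on $\mathbb R^4$ and*
$$\lim_{t\to+\infty}\frac{|\Phi^t(z)|}{\rho(t)}=+\infty\qquad\text{for every }z=(x,y)\text{ with }x\ne0.$$

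*Proof.* For each $n\geq1$ choose $T(n)$ such that $\rho(t)\le1/n$ for $t\ge T(n)$. We shall select resonances $n_1<n_2<\cdots$ such that crossing the $k$-th one takes a finite time larger than $T(n_{k+1})$. It is the dependence on the *next* resonance that gives a bound at all times.

**Step 1: choice of the parameter.** We construct integers $0=n_0<n_1<\cdots$ and real numbers $\omega_k\equiv n_k\sqrt2\pmod1$, with $\omega_0=0$ and $n_1\geq N_1$. The differences $m_k=n_{k+1}-n_k$ will satisfy
$$m_k\text{ is odd},\qquad m_k\ge16n_k,\qquad|\omega_{k+1}-\omega_k|\le1/m_k.\tag{10}$$
At each stage (10) allows arbitrarily large $m_k$, since infinitely many convergents of $\sqrt2$ have an odd denominator.

We also construct open balls $\Omega_k\subset\mathbb R^3$, for $k\ge1$, of radius at most $2^{-k}$, such that:

- (a) the centre $\lambda_k$ of $\Omega_k$ has first coordinate $\omega_k$ and lies on a threshold of the resonance $n_k$;
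- (b) $\overline{\Omega_{k+1}}\subset\Omega_k$, and $T(n_{k+1})<\tau_{n_k}<+\infty$ on $\Omega_{k+1}$.

Lemma 3.4 provides $\Omega_1$. Suppose that $\Omega_k$ has been constructed. We treat the case where $n_k$ is even; otherwise exchange $\mu_0$ and $\mu_1$. Write $\lambda_k=(\omega_k,\hat\mu_0,\hat\mu_1)$, and let $\mu_0=\psi_k(\omega,\mu_1)$ be the threshold through it.

Take $m_k$ large and satisfying (10). Then $n_{k+1}$ is odd. Apply Lemma 3.4 to $n_{k+1}$, with an interval $I$ whose points are all within $4\pi/n_{k+1}$ of $\hat\mu_1$. This gives a threshold $\mu_1=\psi_{k+1}(\omega,\mu_0)$, which contains the curve
$$\Lambda(a)=\bigl(\omega_{k+1},\,a,\,\psi_{k+1}(\omega_{k+1},a)\bigr),\qquad a\in\mathbb R.$$
For large $m_k$ the map
$$\Psi(a)=\psi_k\bigl(\omega_{k+1},\psi_{k+1}(\omega_{k+1},a)\bigr)$$
is defined, and it is a contraction of $\mathbb R$. Let $a_*$ be its fixed point. Then $\Lambda(a_*)$ lies on both thresholds. By continuity of $\psi_k$, this point tends to $\lambda_k$ as $m_k\to+\infty$. Fix $m_k$ so that $\Lambda(a_*)\in\Omega_k$.

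For $a<a_*$ close to $a_*$ we have $a<\Psi(a)$, so $\Lambda(a)\notin\mathcal T_{n_k}$. On the other hand $\tau_{n_k}(\Lambda(a))\to+\infty$ as $a\to a_*$, by Lemma 3.3 and lower semicontinuity. We can thus choose $\lambda_{k+1}=\Lambda(a)\in\Omega_k$ with
$$T(n_{k+1})<\tau_{n_k}(\lambda_{k+1})<+\infty.$$
Both inequalities are open conditions, so a small ball $\Omega_{k+1}$ around $\lambda_{k+1}$ satisfies (a) and (b).

Let $\lambda$ be the common point of the balls $\Omega_k$. Its first coordinate is $\omega=\lim\omega_k$, and
$$\lambda\notin\mathcal T_{n_k},\qquad\tau_{n_k}(\lambda)>T(n_{k+1})\qquad(k\ge1).\tag{11}$$

**Step 2: the other resonances are weak.** Let $n\ge N$ be different from all the $n_k$, and let $k\geq0$ be the least index with $m_k\ge16n$. By (10), $n_k\le17n$ and $|\omega-\omega_k|\le2/m_k$.

Put $n^+=\max(n,n_k)$, so that $m_k\ge16n^+$. Since $\|m\sqrt2\|_{\mathbb Z}\ge1/(4|m|)$ for every integer $m\ne0$,
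$$\|n\sqrt2-\omega\|_{\mathbb Z}\ge\frac1{4n^+}-\frac2{m_k}\ge\frac1{8n^+}\ge\frac1{136\,n}.$$
Hence $|c_n|\le1-(68n)^{-2}+n^{-3}\le1-n^{-3}$. By (7), the set $\mathcal E$ meets no box other than the $\mathcal B_{n_k}$.

**Step 3: $f_\lambda$ is GAS.** By (1) and Lemma 2.1, it suffices to exclude nonzero bounded complete solutions. There are none in the plane $\{x=0\}$. Suppose that there is one outside it.

By Lemma 3.2, $\sigma$ can cross the levels $(n+\frac12)^{22}$ only upwards, so $\sigma$ is bounded above for $t\le0$. Since $|\zeta|\le|y|s^{1/2}+2$, the coordinate $s$ is also bounded for $t\le0$. The $\alpha$-limit set of the solution is therefore a nonempty compact invariant subset of $\{x\ne0\}$.

Take a point of this set at which $\sigma$ is maximal. By Lemma 3.2 and Step 2, it lies in $\mathcal E\cap\mathcal B_{n_k}$ for some $k$. Its forward orbit cannot reach the exit of that box, where $\sigma$ is larger. So it stays in the box, and $\lambda\in\mathcal T_{n_k}$. This contradicts (11).

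**Step 4: the solutions are slow.** Consider any solution with $x\ne0$. By Step 3, $s\to+\infty$. Since $|w|'\le\varepsilon(2-|w|)$, the variable $w$ is bounded. Then $s'=O(s^{-200})$ by (4), and in particular $\int\varepsilon\,d\varphi=+\infty$. At large times (5) gives
$$(s^{101}|\zeta|)'\le-\tfrac\varepsilon2\bigl(s^{101}|\zeta|-O(s^{-59})\bigr),$$
so $s^{101}|\zeta|\to0$.

Thus the solution eventually runs through the successive boxes, and by (7) it crosses each large half-integer value of $s$ exactly once. For large $k$, let $t_k$ be the time at which it leaves $\mathcal B_{n_k}$. Since $\dot\varphi=\Delta\le1$ in that box, (11) gives $t_k\ge T(n_{k+1})$.

For $t_k\le t\le t_{k+1}$ we therefore have
$$\rho(t)\le\frac1{n_{k+1}},\qquad|x(t)|^2=\frac1{s-N}\ge\frac1{n_{k+1}}.$$
Hence $|z(t)|/\rho(t)\ge\sqrt{n_{k+1}}$ on $[t_k,t_{k+1}]$, which proves the theorem. ∎

**Remarks 4.1.**

1. The dimension and the degree do not depend on $\rho$. Only three real numbers do.
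2. Real parameters cannot be avoided. For countably many GAS vector fields, a diagonal argument gives one function $\rho\to0$ that eventually dominates all their solutions.

## 5 Extension to switched systems with Hurwitz linearizations

We now turn to the second question. The idea is to carry the slow motion of Theorem 4.1 on a periodic solution of a linear switched system.

The carrier is a damped oscillator with switched stiffness, a classical marginally stable case (see [5]):
$$B_1=\begin{pmatrix}0&1\\-2&-3\end{pmatrix},\qquad B_2=\begin{pmatrix}0&1\\-k&-3\end{pmatrix},\qquad k>\tfrac94.$$
Both matrices are Hurwitz.

**Lemma 5.1.** *For a suitable $k$ there is an even, positive definite function $U$ on $\mathbb R^2$, positively homogeneous of degree one and $C^1$ away from $0$, with the following properties.*

1. *$\nabla U(\xi)\cdot B_i\xi\le0$ for $i=1,2$ and $\xi\neq0$.*
2. *The curve $\mathcal C=\{U=1\}$ is the orbit of a periodic solution $\xi_*$, generated by a periodic input $u_*$. Every solution of the convexified system that stays in $\mathcal C$ is a time shift of $\xi_*$, with almost everywhere the same input.*
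3. *While $u_*=1$, this solution satisfies $|\xi_1+\xi_2|=(2\xi_1+\xi_2)^2\ge\frac14$.*

*Proof.* The solution of $\dot\xi=B_1\xi$ starting at $(0,1)$ satisfies
$$2\xi_1+\xi_2=e^{-t},\qquad\xi_1+\xi_2=e^{-2t}.$$
It crosses the first quadrant and reaches $(\frac14,0)$ at time $\ln2$.

From there the solution of $\dot\xi=B_2\xi$ crosses the fourth quadrant. It reaches $(0,-\frac14\sqrt k\,e^{-3t_2/2})$ after a time $t_2$ such that $t_2\sqrt{k-9/4}\in(\frac\pi2,\pi)$. The modulus of this ordinate is continuous in $k$. It tends to $0$ as $k\to\frac94$ and to $+\infty$ as $k\to+\infty$. We choose $k$ so that it equals $1$.

The two arcs and their opposites form a closed curve $\mathcal C$, which defines $\xi_*$ and $u_*$. This curve is $C^1$, because $B_1\xi$ and $B_2\xi$ are positively collinear on the axes. It is transverse to the rays, because $\xi_1\dot\xi_2-\xi_2\dot\xi_1<0$ on each arc. Hence it is the unit level set of a function $U$ as in the statement.

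The derivative $\partial U/\partial\xi_2$ has the sign of $\xi_2$, so $\nabla U\cdot(B_2-B_1)\xi$ has the sign of $-\xi_1\xi_2$. In each open quadrant, therefore, the matrix used by $\xi_*$ preserves $U$ and the other one strictly decreases it. The three properties follow. ∎

**Theorem 5.1.** *Let $\delta>0$, and let $\rho$ be any positive function that tends to $0$ at infinity. There are two analytic vector fields $F_1,F_2$ on $\mathbb R^{10}$, the first rational and the second linear, such that:*

1. *their linearizations at the origin are Hurwitz;*
2. *the switched system is GUAS;*
3. *for some periodic input $u$ with dwell-time $\delta$, there are initial conditions $X$ arbitrarily close to $0$ with $|\Phi_u^t(X)|/\rho(t)\to+\infty$.*

*Proof.* By rescaling time we may assume that $u_*$ has dwell-time $\delta$. We may also assume that $\rho$ is nonincreasing. Let $f$ be the vector field given by Theorem 4.1.

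**Step 1: a homogeneous lift of $f$.** Write $Y=(h,v)\in\mathbb R\times\mathbb R^4$ and $z=v/h$. Choose an integer $m$ with $2m\ge\deg f+2$, and put
$$H(Y)=h^{2m}\Bigl(\langle z,f(z)\rangle\,Y+\bigl(0,\,h|z|^2f(z)\bigr)\Bigr).$$
This is a homogeneous polynomial vector field of degree $2m+1$. It vanishes on $\{h=0\}$ and on $\{v=0\}$. Elsewhere, along $\dot Y=H(Y)$,
$$\dot z=h^{2m}|z|^2f(z),\qquad\text{and}\qquad|h|/|z|\text{ is constant}.\tag{12}$$
Moreover
$$\langle Y,H(Y)\rangle=h^{2m}\langle z,f(z)\rangle(|Y|^2+|v|^2).$$
By (1) there is $R_0$ such that $\langle Y,H(Y)\rangle\le0$ whenever $|v|\ge R_0|h|$.

**Step 2: the switched system.** The state is a $2\times5$ matrix $X$. Its rows are regarded as vectors $X_1,X_2\in\mathbb R\times\mathbb R^4$. Set
$$P=(P_h,P_v)=2X_1+X_2,\qquad Q=(Q_h,Q_v)=X_1+X_2,$$
and define
$$D(X)=\bigl(|Q_v|^2-P_h^4\bigr)^2,\qquad L(X)=\theta\,\frac{\langle P,H(P)\rangle I+H(P)P^T-PH(P)^T}{(1+|X|^2)^{m+1}}.$$
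The matrix $L$ is bounded and its symmetric part is scalar. The constant $\theta>0$ will be small, and in particular the operator norm satisfies $\|L\|\le1$.

The two vector fields are
$$F_1(X)=B_1X+XL(X)^T-D(X)X,\qquad F_2(X)=B_2X.$$
Their linearizations $X\mapsto B_iX$ are Hurwitz.

**Step 3: uniform boundedness.** The function $V(X)=\max_{|a|\le1}U(Xa)$ is Lipschitz, homogeneous of degree one, and comparable to $|X|$. It does not increase under $X\mapsto e^{tB_i}X$ for $t\geq0$, nor under right multiplication by a contraction. So $V$ is nonincreasing along $F_2$. Its upper derivative along $F_1$ is nonpositive wherever the symmetric part of $L-DI$ is nonpositive.

We claim that this upper derivative is nonpositive for all large $X$. Let $c>0$ be small. There are three cases.

- Suppose $|P|\le c|X|$. The rows of $(B_1+2I)X$ are $P$ and $-P$, so $F_1(X)=-(2+D)X+O((c+\theta)|X|)$. The claim holds if $c$ and $\theta$ are small enough.
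- Suppose $|P|\ge c|X|$ and $|P_v|\le R_0|P_h|$. Then $|P_h|$ is comparable to $|X|$, so $D\ge1\ge\|L\|$ for large $X$.
- Suppose $|P_v|\ge R_0|P_h|$. Then the symmetric part of $L$ is nonpositive by Step 1.

The boundedness assumption of Lemma 2.1 follows.

**Step 4: the system is GUAS.** Suppose that $X$ is a nonzero bounded complete solution of the convexified system. Let $\alpha(t)$ be the weight of $F_1$, and put $B=\alpha B_1+(1-\alpha)B_2$. Since $\operatorname{tr}B=-3$,
$$\frac d{dt}\det(XX^T)\le(-6+4\|L\|)\det(XX^T)\le-2\det(XX^T).$$
Boundedness in negative time forces this determinant to vanish, so $X$ has rank one.

We can then write $X=\xi Y^T$, where $\xi(t)\in\mathcal C$ is a solution of the linear system with matrix $B(t)$, normalized by $U$. We have $P=(2\xi_1+\xi_2)Y$, and the numerator of $L$ maps $P$ to $|P|^2H(P)$. By homogeneity,
$$\dot Y=-\kappa Y+\gamma H(Y),\tag{13}$$
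where
$$\kappa=\alpha D(X)-\nabla U(\xi)\cdot B\xi\ge0,\qquad\gamma=\frac{\alpha\,\theta\,(2\xi_1+\xi_2)^{2m+2}|Y|^2}{(1+|X|^2)^{m+1}}\ge0.$$

We claim that
$$\inf_{t\le0}|Y(t)|>0\qquad\text{and}\qquad\int_{-\infty}^0\kappa\,dt<+\infty.\tag{14}$$
On the invariant sets $\{h=0\}$ and $\{v=0\}$ we have $\dot Y=-\kappa Y$, and (14) follows from boundedness. Elsewhere, (12) and (13) show that $z$ moves forward along an orbit of $f$. The stability of $f$ then gives $\inf_{t\le0}|z(t)|>0$. Moreover
$$\frac{|h(t)|}{|z(t)|}=\frac{|h(0)|}{|z(0)|}\exp\int_t^0\kappa\qquad(t\le0).$$
Since $h$ is bounded, (14) follows in this case too.

Now translate the solution by times tending to $-\infty$ and pass to a limit along a subsequence, weak-$*$ for $\alpha$. The function $\kappa$ is affine in $\alpha$ with continuous coefficients. By (14) we therefore obtain a bounded complete solution, bounded away from $0$, for which $\kappa=0$ almost everywhere.

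For this solution, Lemma 5.1 shows that $\xi$ is a time shift of $\xi_*$. On the intervals where $F_1$ is active, the third property of that lemma gives
$$D(X)=(2\xi_1+\xi_2)^8\bigl(|v|^2-h^4\bigr)^2.\tag{15}$$
Since $\kappa=0$, we have $|v|=h^2$ on these intervals. So $|z|=|h|$ is bounded above and bounded away from $0$ there, and $\gamma h^{2m}|z|^2$ has a positive lower bound there. By (12), $z$ runs through a whole forward orbit of $f$ and tends to $0$, a contradiction. Lemma 2.1 shows that the system is GUAS.

**Step 5: slow solutions.** Take $u=u_*$, and let $z_0=(x_0,y_0)$ be small with $x_0\ne0$. Let $Y$ solve $\dot Y=\gamma H(Y)$ with $Y(0)=|z_0|(1,z_0)$, where $\gamma$ is computed from $u_*$, $\xi_*$ and $X=\xi_*Y^T$.

By (12), $|h|=|z|$ at all times, that is, $|v|=h^2$. By (15), $D(X)=0$ whenever $u_*=1$. Hence $X=\xi_*Y^T$ is a solution of the switched system.

Along it, $z(t)=\Phi^{\tau(t)}(z_0)$, where $\Phi$ is the flow of $f$ and $\dot\tau=\gamma h^{2m}|z|^2$. Since $X\to0$, we have $\tau\to+\infty$ and $\dot\tau\to0$. In particular $\tau(t)\le t$ for large $t$. With $c_0=\min_{\mathcal C}|\xi|>0$, we conclude that for large $t$
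$$\frac{|X(t)|}{\rho(t)}\ge c_0\,\frac{|\Phi^{\tau(t)}(z_0)|}{\rho(\tau(t))},$$
and the right-hand side tends to $+\infty$ by Theorem 4.1. ∎

**Remark 5.1.** This system satisfies assumptions (i) and (iii) of [7]. Being GUAS, it also has a smooth, proper, strict common Lyapunov function [11]. Such a function therefore cannot replace the one required by (ii) and (iv), even if the exponential rate is weakened to any other prescribed rate.

## 6 Conclusion

Global asymptotic stability implies no convergence rate for polynomial vector fields of a fixed degree on $\mathbb R^4$. This remains so if the rate is only required for one typical solution and along a sequence of times. For analytic switched systems, Hurwitz linearizations, the GUAS property and a periodic input together imply no rate either.

Our degree is large, and we have not tried to reduce it. We do not know whether Theorem 4.1 holds in dimension two or three, nor whether both vector fields in Theorem 5.1 can be taken polynomial.

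## References

[1] A. A. Ahmadi and B. El Khadir, A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function, arXiv:1803.06087, 2018.

[2] A. Bacciotti and L. Rosier, *Liapunov Functions and Stability in Control Theory*, 2nd ed., Springer.

[3] S. B. Bank, Some results on analytic and meromorphic solutions of algebraic differential equations, *Adv. Math.* 15, 1975.

[4] M. Bobieński and H. Żołądek, A counterexample to a multidimensional version of the weakened Hilbert's 16th problem, *Mosc. Math. J.* 7, 2007.

[5] U. Boscain, Stability of planar switched systems: the linear single input case, *SIAM J. Control Optim.* 41, 2002.

[6] O. Bournez and A. Pouly, A universal ordinary differential equation, arXiv:1702.08328, 2017.

[7] P. Jouan and S. Naciri, Convergence rate of nonlinear switched systems, arXiv:1511.01737, 2015.

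[8] A. Khintchine, Über eine Klasse linearer diophantischer Approximationen, *Rend. Circ. Mat. Palermo* 50, 1926.

[9] M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058, 2026.

[10] J. Liu and M. Fitzsimmons, A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function, arXiv:2607.16171, 2026.

[11] J. L. Mancilla-Aguilar and R. A. García, A converse Lyapunov theorem for nonlinear switched systems, *Systems Control Lett.* 41, 2000.

[12] I. O. Shevchenko, J. Liu and X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434, 2026.

[13] A. Sommerfeld, Beiträge zum dynamischen Ausbau der Festigkeitslehre, *Physikalische Zeitschrift* 3, 1902.

[14] T. Vijayaraghavan, Sur la croissance des fonctions définies par les équations différentielles, *C. R. Acad. Sci. Paris* 194, 1932.

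[15] *Converse Lyapunov theorems for planar singularities and two oscillatory modes*, arXiv:2612.28914, 2026.
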